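# Passes, rows and accuracy in projected linear programs for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small the quantile regression linear program can be made by random projections chosen in $R$ successive passes over the data. For integer data, $d$ regressors and a quantile $\tau\le\frac12$, we obtain relative error $\epsilon$ from projected programs with $\tilde O(d\,\tau^{-1}\epsilon^{-\theta})$ rows, where $\theta=2^R/(2^R-1)$. The exponent falls from the known value $2$ to $\frac43,\frac87,\ldots$, and $O(\log\log\frac1\epsilon)$ passes need only $\tilde O(d/(\tau\epsilon))$ rows. These exponents are optimal. If $\epsilon$ and $\tau\epsilon R$ are small and $d\ge CR^3\log^2\frac1{\tau\epsilon}$, every $R$-pass streaming algorithm needs $d\,\tau^{-1}\epsilon^{-\theta}$ bits, up to a factor polynomial in $R$ and $\log\frac1{\tau\epsilon}$. A variant of our method runs in near-input-sparsity time plus $\tilde O(d^{O(1)}/(\tau\epsilon))$.

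## 1 Introduction

Quantile regression is a natural source of Linear Programs (LP) that are both large and dense. Given an $m\times d$ matrix $A$ and $b\in\mathbb R^m$, let $r(\beta)=b-A\beta$ and $\rho(t)=\max(\tau t,(\tau-1)t)$. The task is to minimize $f(\beta)=\sum_i\rho(r_i(\beta))$, that is, to solve

$$\left.\begin{array}{rrcl}\min & \tau\mathbf 1^\top u^++(1-\tau)\mathbf 1^\top u^-&&\\ &A\beta+u^+-u^-&=&b\\ &u^+,u^-&\ge&0.\end{array}\right\}\tag{1}$$

By symmetry we take $0<\tau\le\frac12$. We write $f^*$ for the optimal value, and call $\beta$ an *$\epsilon$-solution* if $f(\beta)\le(1+\epsilon)f^*$.

Liberti, Poirion and Vu [11] proposed to pre-multiply the equations of such an LP by a random matrix $T$ with few rows, and to recover a solution from the dual of the projected LP. In their quantile regression experiments, the projected optimal value was about $60\%$ of the true one. This raises two questions. How many projected equations does an $\epsilon$-solution require? And how much can be gained by using one projected LP to choose the next?

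We answer both in the streaming model. The rows $(A_i,b_i)$ are read $R$ times in the same order, and memory is whatever is kept from one row to the next. Put

$$\theta_R=\frac{2^R}{2^R-1},\qquad \ell=\log_2\frac1{\tau\epsilon}.$$

* For integer data, $R$ passes and projected LPs with $\tilde O(d\,\tau^{-1}\epsilon^{-\theta_R})$ rows give an $\epsilon$-solution with probability at least $\frac23$ (Thm. 3.3).
* Every $R$-pass algorithm needs $d\,\tau^{-1}\epsilon^{-\theta_R}/(R\ell)^{O(1)}$ bits, provided $d\ge CR^3\ell^2$ and both $\epsilon$ and $\tau\epsilon R$ are below fixed constants (Thm. 4.1).
* With an extra factor $d$ in the number of rows and $O(\log\frac1\epsilon)$ rounds, the method takes $\tilde O(\mathsf{nnz}(A)+m+d^{O(1)}/(\tau\epsilon))$ operations (Thm. 5.1).

The hard instances have $O(R^2\ell)$ nonzeros per row. On such data, with polylogarithmic $R$, the first two bounds match in $d$, $\tau$ and $\epsilon$ simultaneously, up to logarithms and an additive $d^2$. On dense data the memory bounds differ by a further factor $d$, and the exponent of $\epsilon$ is still exact.

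The lower bound also shows that iterating projections cannot quickly give high accuracy. For $\tau=\frac12$ and $\epsilon=d^{-c}$, with $c$ a large constant, memory $\epsilon^{-1}d^{-O(1)}$ is necessary until the number of passes is nearly $d^{1/3}$. For least squares, by contrast, $O(\log\frac1\epsilon)$ sketches with $O(d)$ rows suffice [17].

To our knowledge, all earlier row reductions for Eq. (1) depend at least quadratically on $1/\epsilon$ in high dimension. Lewis weight sampling uses $\tilde O(d/\epsilon^2)$ rows for $\tau=\frac12$ [4] and $\tilde O(d/(\tau\epsilon)^2)$ rows in general [10], and it can be done in one pass [19]. The oblivious sketches of [13] use $(d\log m/\epsilon)^{O(1/\epsilon)}$ rows. The quadratic dependence is necessary for summaries that preserve all objective values [9], and for the number of entries of $b$ that must be inspected [16].

For systems of inequalities, Clarkson's algorithm [3] needs about $d$ passes, with a lower bound that is tight in fixed dimension [1]. Interior-point methods need about $\sqrt d$ passes [12]. We show that nearly $d^{1/3}$ passes are necessary unless the memory is a $d^{-O(1)}$ fraction of $m$, even for a constraint matrix with entries in $\{0,\pm1\}$ (Cor. 4.4).

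Our projector consists of sampled rows and one dense row, which aggregates all the equations using approximate dual values. The dense row descends from the preprocessing of Portnoy and Koenker [18], and it acts as a control variate, as in [8]. The main difficulty is to extend a dual solution from the sample to all rows. We give each row the dual value it *would have received had it been sampled*. Exchangeability then replaces a generalization bound, in the spirit of the sampling lemma of [5].

Sect. 2 develops the sampling tools, and Sect. 3 presents the algorithm. Sect. 4 proves the lower bound. Sect. 5 treats running time.

## 2 Random projections

In our algorithms $A,b$ are integer and $\tau$ is rational. A known number $U$ bounds the absolute values of the entries and the denominator of $\tau$. The notation $\tilde O$ hides powers of $\log(mdU/(\tau\epsilon))$, and $C$ denotes absolute constants. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

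Let $D=d+1$ and $z_i=(b_i,-A_i)\in\mathbb Z^D$, and discard rows with $z_i=0$. The space $V=\{(z_i^\top v)_{i\le m}\mid v\in\mathbb R^D\}$ contains all residual vectors. Positive weights $w_i$ are *admissible* if

$$z_i^\top M^\dagger z_i\le w_i^2\quad\text{for all } i,\qquad\text{where } M=\sum_i z_iz_i^\top/w_i$$

and $\dagger$ denotes the pseudoinverse. Put $W=\sum_iw_i$. Then $\dim V=\sum_i z_i^\top M^\dagger z_i/w_i\le W$. The next lemma is a version of the online Lewis weights of [19].

**2.1 Lemma**
*A deterministic rule assigns a weight to each row on arrival, so that the weights are admissible and $W=O(D\log(2mDU))$. It stores $O(D^2)$ integers of $O(\log(2mDU))$ bits.*

*Proof.* Let $M_0=0$ and $M_i=M_{i-1}+z_iz_i^\top/w_i$. If $z_i$ is outside the range of $M_{i-1}$, set $w_i=1$. Otherwise let $w_i$ be the least power of two that is at least $\min(1,(z_i^\top M_{i-1}^\dagger z_i)^{1/2})$. Admissibility follows from $M\succeq z_iz_i^\top$ when $w_i=1$, and from $M\succeq M_{i-1}$ when $w_i<1$.

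Let $\Theta=\operatorname{tr}M$. In both cases $w_i\ge\|z_i\|_2/\sqrt\Theta$. Hence $\Theta\le\sqrt\Theta\sum_i\|z_i\|_2$, and $1/w_i\le\sqrt\Theta\le mU\sqrt D$. This bounds the storage.

Now consider the product of the nonzero eigenvalues of $M_i$. A row outside the current range multiplies it by the squared distance of the row from that range. These factors, at most $D$ in number, multiply to a nonzero integer Gram determinant. Every other row multiplies the product by at least $1+w_i/4\ge e^{w_i/5}$. The final product is at most $\Theta^D$, so $W\le D+5D\ln\Theta$. □

Let $I=[\tau-1,\tau]$, so that $\rho(t)=\max_{\xi\in I}\xi t$. For $\xi\in I$, the function $\gamma(t,\xi)=\rho(t)-\xi t$ is nonnegative, positively homogeneous and $1$-Lipschitz in $t$.

Fix admissible weights, and draw $i_1,\ldots,i_k$ independently with probabilities $\pi_i=w_i/W$. For $y\in I^m$, the *complementarity gap* and its estimate are

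$$G_y(r)=\sum_{i\le m}\gamma(r_i,y_i),\qquad \hat G_y(r)=\frac1k\sum_{j\le k}\frac{\gamma(r_{i_j},y_{i_j})}{\pi_{i_j}}.$$

The estimate improves as the gap gets smaller. The covering bound used to prove this goes back to [2].

**2.2 Lemma**
*Every $r\in V$ satisfies $|r_i|/\pi_i\le W\|r\|_1$. Moreover, fix $y\in I^m$ and $k\ge W$, and let $\alpha=C_0W\log^2(2mk)/k$ for a large constant $C_0$. With probability at least $1-1/k$,*

$$G_y(r)-\hat G_y(r)\le\sqrt{\alpha\,G_y(r)\,\|r\|_1}+\alpha\|r\|_1\qquad\text{for all } r\in V.\tag{2}$$

*Proof.* Write $\mathsf E_\pi$ for the average under $\pi$, and $\hat{\mathsf E}$ for the sample average. For $r_i=z_i^\top v$ let $h_i=r_i/\pi_i$, so that $\mathsf E_\pi|h|=\|r\|_1$. Put $x_i=(M^\dagger)^{1/2}z_i/w_i$ and $u=M^{1/2}v$. Then

$$\|x_i\|_2\le1,\qquad h_i=Wx_i^\top u,\qquad \|u\|_2^2=\frac{\mathsf E_\pi h^2}{W}\le\frac{\|h\|_\infty\,\mathsf E_\pi|h|}{W}.\tag{3}$$

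Since $\|h\|_\infty\le W\|u\|_2$, the first claim follows. By homogeneity, it suffices to prove Eq. (2) on the set $\mathcal H$ of those $h$ with $\mathsf E_\pi|h|\le1$.

Let $j_0$ be least with $2^{j_0}\ge2W$. For $j=j_0,\ldots,0$ we build nested partitions of $\mathcal H$ into classes of $\ell_\infty$-diameter at most $2^j$. Level $j_0$ has a single class.

To split a class of diameter at most $2\lambda$, fix one of its members. By Eq. (3), the difference between any member and the fixed one corresponds to a vector $u$ with $\|u\|_2^2\le4\lambda/W$. Let $c=\lambda/(2W)$. While some $|x_i^\top u|>c$, subtract $\operatorname{sign}(x_i^\top u)\,c\,x_i$ from $u$. Each step lowers $\|u\|_2^2$ by at least $c^2$, so there are at most $16W/\lambda$ steps. Members with the same sequence of steps are within distance $\lambda$ of each other. Multiplying over levels, level $j$ has at most $(2m+1)^{32W2^{-j}}$ classes.

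Finally, let level $-1$ refine level $0$ into classes of diameter at most $W/k$. By a volume argument this multiplies the count by at most $(1+4k)^{W}$.

Put $g_i=\gamma(h_i,y_i)$, and let $g_i^j$ be the infimum of this quantity over the level-$j$ class of $h$. Then $g^{j_0}=0$ and $0\le g-g^{-1}\le W/k$. The increment $\delta^j=g^j-g^{j+1}$ takes values in $[0,2^{j+1}]$ and depends only on the level-$j$ class. The lower-tail Chernoff bound gives

$$\mathsf{Prob}\left(\mathsf E_\pi\delta^j-\hat{\mathsf E}\delta^j>\sqrt{2^{j+2}\,t\,\mathsf E_\pi\delta^j/k}\right)\le e^{-t}.$$

Take $t=CW2^{-j}\log(2mk)$ and a union bound over all classes and all levels $-1\le j<j_0$. The failure probability is at most $1/k$. Summing over levels with the Cauchy–Schwarz inequality, we obtain

$$\mathsf E_\pi g-\hat{\mathsf E}g\le\sqrt{4C(j_0+1)W\log(2mk)\,\mathsf E_\pi g/k}+W/k.$$

Since $j_0=O(\log 2k)$, this implies Eq. (2). □

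## 3 Approximately preserving LP optimality

### 3.1 The projected LP

Given $y\in I^m$, a parameter $0<\eta\le1$ and a sample $\sigma=(i_1,\ldots,i_k)$, we minimize

$$F(\beta)=y^\top r(\beta)+(1+\eta)\,\hat G_y(r(\beta)).\tag{4}$$

This is a projection of Eq. (1). Let $T$ have the rows $T_j=\frac{1+\eta}{k\pi_{i_j}}e_{i_j}^\top$ for $1\le j\le k$, and the dense row $T_0=y^\top-\sum_jy_{i_j}T_j$. Then minimizing $F$ is the LP

$$\min\{u_0+\tau\mathbf 1^\top u^++(1-\tau)\mathbf 1^\top u^-\mid TA\beta+(u_0,\,u^+-u^-)=Tb\ \wedge\ u^\pm\ge0\}.$$

It is determined by $\sum_iy_iz_i$ and the sampled triples $(z_{i_j},\pi_{i_j},y_{i_j})$.

Fix an optimum $\beta^*$ of Eq. (1) and write $r^*=r(\beta^*)$. We repeatedly use $\|r(\beta)\|_1\le f(\beta)/\tau$. Put $\kappa=3\alpha/\tau$, assume $\kappa\le\eta$, and define

$$\Delta=F(\beta^*)-(1-\kappa/\eta)f^*.$$

Let $\mathcal G$ be the event in Eq. (2).

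**3.1 Lemma**
*On $\mathcal G$ we have $F\ge(1-\kappa/\eta)f$ everywhere, and hence $0\le F(\beta^*)-\min F\le\Delta$. Moreover,*

$$\mathsf E[\Delta\mathbf 1_{\mathcal G}]\le\eta\,G_y(r^*)+\kappa f^*/\eta+\|r^*\|_1/k.$$

*Proof.* By Eq. (2),

$$(1+\eta)\hat G_y\ge G_y+\eta G_y-2\sqrt{\alpha G_y\|r\|_1}-2\alpha\|r\|_1\ge G_y-3\alpha\|r\|_1/\eta.$$

Adding $y^\top r$ gives the first claim. Since $\hat G_y(r^*)$ is unbiased, $\mathsf E\Delta=\eta G_y(r^*)+\kappa f^*/\eta$. We always have $\Delta\ge-G_y(r^*)\ge-\|r^*\|_1$, and $\mathcal G$ fails with probability at most $1/k$. □

### 3.2 Dual solution recovery

By Lemma 3.1, we want a vector $y$ with small gap at the unknown point $r^*$. For $\xi\in I^k$ put

$$H_\xi(\beta)=\frac1k\sum_{j\le k}\frac{\gamma(r_{i_j}(\beta),\xi_j)}{\pi_{i_j}}.$$

The function $F-(1+\eta)H_\xi$ is affine in $\beta$. If $F$ is bounded below, LP duality provides $\xi\in I^k$ such that

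$$F(\beta)-(1+\eta)H_\xi(\beta)=\min F\qquad\text{for all }\beta.\tag{5}$$

Let $\xi(\sigma)$ be the vector returned by a fixed deterministic LP solver, with $\xi(\sigma)=0$ if $F$ is unbounded.

Choose one position $j^*\le k$ uniformly at random. For each row $i$, let $\sigma^i$ be $\sigma$ with its $j^*$-th entry replaced by $i$. The recovered dual vector is

$$y_i'=\xi_{j^*}(\sigma^i),\quad\text{rounded towards zero to a multiple of }1/k.\tag{6}$$

Thus $y_i'$ can be computed from $(z_i,\pi_i,y_i)$ and the stored projected LP alone.

**3.2 Lemma**
$\mathsf E\,G_{y'}(r^*)\le\eta\,G_y(r^*)+2\kappa f^*/\eta$.

*Proof.* Rounding changes the gap by at most $\|r^*\|_1/k$. If $i$ is drawn from $\pi$, then $(\sigma^i,j^*)$ has the same law as $(\sigma,j^*)$. Therefore

$$\mathsf E\sum_i\gamma(r_i^*,\xi_{j^*}(\sigma^i))=\mathsf E\,\frac{\gamma(r^*_{i_{j^*}},\xi_{j^*}(\sigma))}{\pi_{i_{j^*}}}=\mathsf E\,H_{\xi(\sigma)}(\beta^*).$$

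On $\mathcal G$, Eq. (5) and Lemma 3.1 give $H_{\xi(\sigma)}(\beta^*)\le\Delta$. Off $\mathcal G$, this quantity is at most $W\|r^*\|_1$ by Lemma 2.2. The claim follows from Lemma 3.1 and $(W+2)\|r^*\|_1/k\le\kappa f^*$. □

We can now iterate the projection.

**3.3 Theorem**
*Let the data be as in Sect. 2, and let $R\ge1$ and $0<\epsilon<1$. A polynomial-time $R$-pass algorithm returns an $\epsilon$-solution with probability at least $\frac23$, using projected LPs with*

$$k=O\left(\frac{d}{\tau\,\epsilon^{\theta_R}}\,\log^3\frac{2mdU}{\tau\epsilon}\right)$$

*sampled rows and one dense row. It stores $Rk$ input rows and $O(d^2+Rk)$ further numbers of logarithmic length. For $R\ge1+\log_2\log_2(2/\epsilon)$ we have $k=\tilde O(d/(\tau\epsilon))$.*

*Proof.* Using the bound on $W$ in Lemma 2.1, choose $k\ge12$ of the stated order with $25\kappa\le(\epsilon/7)^{\theta_R}$. Define

$$\delta_t=(25\kappa)^{1-2^{-t}},$$

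so that $\delta_0=1$, $\delta_t=5\sqrt{\kappa\delta_{t-1}}$ and $\delta_R\le\epsilon/7$. Let $\eta_t$ be the largest power of two not exceeding $\sqrt{\kappa/\delta_{t-1}}$. Then

$$\eta_t\le1,\qquad\kappa/\eta_t\le\tfrac25,\qquad\eta_t\delta_{t-1}+2\kappa/\eta_t\le\delta_t.$$

Start from $y^0=0$. Pass $t$ builds the LP of Eq. (4) from $y^{t-1}$, $\eta_t$ and a fresh sample. That LP defines $y^t$ through Eq. (6).

The vectors $y^t$ are never stored. When row $i$ arrives, we recompute $w_i$ by Lemma 2.1, and then $y_i^1,\ldots,y_i^{t-1}$ from the stored LPs. We add $y_i^{t-1}z_i$ to the running sum. Independently, each of the $k$ sample positions takes row $i$ with probability $w_i/(w_1+\cdots+w_i)$. This produces a sample with the required law, within the stated memory.

Since $G_0(r^*)=f^*$, Lemma 3.2 gives $\mathsf E\,G_{y^t}(r^*)\le\delta_tf^*$ by induction. We output a minimizer $\hat\beta$ of the last LP. On its event $\mathcal G$, Lemma 3.1 yields

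$$\tfrac35\,(f(\hat\beta)-f^*)\le\Delta,\qquad\mathsf E[\Delta\mathbf 1_{\mathcal G}]\le\delta_Rf^*.$$

By Markov's inequality, the failure probability is at most $\frac5{21}+\frac1k<\frac13$. □

## 4 Limits of applicability

The next theorem applies to all randomized streaming algorithms, with no limit on computation. The output is any function of the final memory state and the random bits.

**4.1 Theorem**
*There is a constant $C$ with the following property. Let $\epsilon\le\frac1{100}$, $\tau\epsilon R\le\frac1{2000}$ and $d\ge CR^3\ell^2$. Every $R$-pass algorithm that returns an $\epsilon$-solution with probability at least $\frac23$ uses at least*

$$\frac{d}{\tau\,\epsilon^{\theta_R}\,(R\ell)^C}$$

*bits. This holds even for inputs with at most $d(\tau\epsilon)^{-C}$ rows, $O(R^2\ell)$ nonzeros per row, and integer entries bounded by $(\tau\epsilon)^{-C}$.*

We give two reductions from pointer chasing. The first proves that the exponent $1$ persists for many passes. The second gives the exponent $\theta_R$ when there are few.

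### 4.1 Following pointers

Let $L=R+1$, let $N$ be even, and write $[N]=\{0,\ldots,N-1\}$. A *chain* consists of independent uniformly random maps $\phi_1,\ldots,\phi_L:[N]\to[N]$. Its pointers are $a_0=0$ and $a_t=\phi_t(a_{t-1})$.

Take $J$ independent chains, and let $\Phi_t$ collect their $t$-th maps. The stream has $L$ segments, determined by $\Phi_L,\Phi_{L-1},\ldots,\Phi_1$ in that order. The following is a round elimination argument in the style of [15, 7].

**4.2 Lemma**
*Suppose an $R$-pass algorithm with $S$ bits guesses the parity of $a_L$ correctly in an expected fraction at least $\frac35$ of the chains. Then $S\ge JN/(100R^3)$.*

*Proof.* By averaging, fix the random bits of the algorithm. Let $\Pi_t$ consist of $\Phi_1,\ldots,\Phi_t$ and the memory states at the ends of all segments in the first $t$ passes. Let $\Pi_t'$ consist of $\Pi_{t-1}$ and the states at the ends of segments $\Phi_L,\ldots,\Phi_{t+1}$ in pass $t$. Then $\Pi_t$ is equivalent to $(\Pi_t',\Phi_t)$.

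Each state is a function of the previous state and one $\Phi_s$. Hence the $\Phi_s$ remain independent given $\Pi_{t-1}$, and also given $\Pi_t'$. Moreover, $\Phi_t$ has the same law under these two conditionings.

Let $e_t$ be the total variation distance of $a_{t+1}$ from uniform given $\Pi_t$, averaged over $\Pi_t$ and over the chains. Then $e_0=0$. In a given chain, let $v(a)\in[0,1]$ be the distance of $\phi_{t+1}(a)$ from uniform given $\Pi_t'$. By conditional independence, $e_t$ is the average of $v(a_t)$. Given $\Pi_t'$, the pointer $a_t$ is at average distance $e_{t-1}$ from uniform. So $e_t$ is at most $e_{t-1}$ plus the average of $v(a)$ over uniform $a$.

The $JN$ entries of $\Phi_{t+1}$ are independent. Pinsker's and Jensen's inequalities therefore give

$$e_t\le e_{t-1}+\sqrt{\mathsf I(\Phi_{t+1};\Pi_t')/(JN)},$$

where $\mathsf I$ is mutual information. Now $\Pi_t'$ is a function of the other $\Phi_s$ and the $t$ states at the end of segment $\Phi_{t+1}$. The mutual information is thus at most $tS$, and $e_R\le R\sqrt{RS/(JN)}$. The guesses are determined by $\Pi_R$, so $e_R\ge\frac1{10}$. □

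In both reductions each chain has its own variables, and unused columns are zero. Since $\rho(t)=\tau t+t^-$, two rows with residuals $t$ and $K-t$, where $K>0$, cost

$$\rho(t)+\rho(K-t)=\tau K+\operatorname{dist}(t,[0,K]).\tag{7}$$

### 4.2 Many passes

The first instance is built with the projection of [11] itself. Its inequalities are the dual constraints of a shortest path LP whose flow equations have been multiplied by a sign matrix. The source of the exponent $\frac13$ is the same as in Nemirovski's bound for parallel optimization [14].

**4.3 Proposition**
*Under the assumptions of Thm. 4.1, the memory is $\Omega(d/(\tau\epsilon R^7\ell))$.*

*Proof.* Put $N=2\lfloor1/(1000\tau\epsilon L)\rfloor\ge2$, $h=8L$ and $q=\lceil17h^2\ln N\rceil$. By Hoeffding's inequality and a union bound, there are vectors $u_a\in\{\pm1\}^q$, for $a\in[N]$, with $|u_a^\top u_{a'}|\le q/(2h)$ whenever $a\ne a'$.

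A chain has variables $s\in\mathbb R$ and $x_1,\ldots,x_R\in\mathbb R^q$. We can thus take $J=\Omega(d/(R^3\ell))$. Define potentials as follows:

* $\psi_0(0)=s$, and $\psi_0(a)=0$ for $a\ne0$;
* $\psi_t(a)=u_a^\top x_t$ for $1\le t\le R$;
* $\psi_L(a)=h$ for even $a$, and $\psi_L(a)=0$ for odd $a$.

For $1\le t\le L$ and $a\in[N]$, let

$$\lambda_{t,a}=\psi_t(\phi_t(a))-\psi_{t-1}(a)+1.$$

Segment $\Phi_t$ contains rows with residuals $2\lambda_{t,a}$ and $4h-2\lambda_{t,a}$. We add one row with residual $s-h$. By Eq. (7), the chain costs $4\tau hLN+E$, where

$$E=\rho(s-h)+2\sum_{t,a}\operatorname{dist}(\lambda_{t,a},[0,2h]).$$

Suppose $a_L$ is even. Set $s=h$ and $x_t=hu_{a_t}/q$. Then $\lambda_{t,a_{t-1}}=1$, and all other $\lambda_{t,a}$ lie in $[0,h+\frac32]$. So $\min E=0$, whereas $s\le h/2$ forces $E\ge h/4$.

Suppose $a_L$ is odd. The zero solution gives $\min E\le(1-\tau)h$. At every point,

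$$\sum_{t\le L}\lambda_{t,a_{t-1}}=L-s.\tag{8}$$

Hence $s>h/2$ forces $E\ge(1-\tau)(h-s)+2(s-L)\ge(1-\tau)h+h/4$.

We guess "even" exactly when $s>h/2$. Each wrong guess adds at least $h/4$ to $f-f^*$, and $f^*\le Jh(4\tau LN+1)$. An $\epsilon$-solution is therefore wrong on a fraction at most $4\epsilon(4\tau LN+1)\le\frac1{10}$ of the chains. Since $\frac23\cdot\frac9{10}=\frac35$, Lemma 4.2 applies. □

The same construction bounds the number of passes needed for LP feasibility.

**4.4 Corollary**
*Let $m\ge5R$ and $d\ge CR^3\log m$. Consider systems of at most $m$ inequalities in $d$ variables, with matrix entries in $\{0,\pm1\}$ and integer right-hand sides of magnitude $O(R)$. Deciding feasibility in $R$ passes with success probability $\frac23$ requires $\Omega(m/R^4)$ bits. This holds even under the promise that, in an infeasible system, every point violates some inequality by at least $1$.*

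*Proof.* Use one chain with $N=2\lfloor(m-1)/(2L)\rfloor$, and the inequalities $\lambda_{t,a}\ge0$ and $s\ge h$. They are feasible if $a_L$ is even. Otherwise, by Eq. (8), $L+1$ of the slacks sum to $-7L$. Apply Lemma 4.2. □

### 4.3 Few passes

We now store the maps $\phi_t$ more economically, by exploiting cancellation. Fourier analysis was used for a related one-pass purpose in [9]. A *hinge sum* is a function $\sum_ic_i\lambda_i(x)^+$ with $c_i\ge0$ and $\lambda_i$ affine with integer coefficients. Its *weight* is $\sum_ic_i$.

**4.5 Lemma**
*Let $N=2^q\ge2$, and let $\nu\ge1$ be a power of two with $\nu^2\le N$. For each $B:\{0,1\}^q\to\{\pm1\}$ there are hinge sums $P,Q$, of total weight at most $4qN/\nu$, such that*

$$P-Q=B,\qquad P+Q\le4q(q+1)\nu\qquad\text{on }\{0,1\}^q.$$

*They have $(q+1)N$ terms in all, with weights in $\frac1N\mathbb Z$. Each $\lambda_i$ has linear coefficients bounded by $q+1$, and $|\lambda_i|\le(q+1)^2$ on $\{0,1\}^q$.*

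*Proof.* Split $x=(x',x'')$, where $x''$ has $2\log_2\nu$ bits. For binary vectors $p,e$ of the respective lengths, put

$$\lambda_{p,e}(x)=1+e^\top x''-(q+1)\,d_H(x',p).$$

The Hamming distance $d_H(x',p)$ is affine in $x'$. The value $\lambda_{p,e}(x)$ lies in $\{1,\ldots,q+1\}$ if $x'=p$, and is nonpositive otherwise. The function

$$\chi(\lambda)=\lambda^+-3(\lambda-1)^++4\sum_{j=2}^q(-1)^j(\lambda-j)^+$$

vanishes for $\lambda\le0$ and equals $(-1)^{\lambda-1}$ on $\{1,\ldots,q+1\}$. The absolute values of its coefficients sum to $4q$.

Let $\hat B_p(e)$ be the Fourier coefficients of $B(p,\cdot)$. Then $B(x)=\sum_{p,e}\hat B_p(e)\chi(\lambda_{p,e}(x))$, and Parseval's identity gives $\sum_e|\hat B_p(e)|\le\nu$. Collect the hinges with positive coefficients in $P$, and the others in $-Q$. There are $N/\nu^2$ values of $p$, and only $p=x'$ contributes at $x$. The bounds follow. □

The next lemma evaluates $B$ by convex minimization. For $\lambda(x)=g^\top x+g_0$, write $\lambda(v,s)=g^\top v+g_0s$, and homogenize $P,Q$ accordingly. Put $\Lambda=4q(q+1)^2\nu$. For $x,v\in\mathbb R^q$ and $s\in\mathbb R$, define the hinge sums

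$$Z=\sum_{c\le q}\left[v_c^-+(s-v_c)^-+(x_c-v_c)^-+(1-s-x_c+v_c)^-\right],$$

$$E_B(x,v,s)=Q(v,s)+P(x-v,1-s)+2\Lambda Z.$$

**4.6 Lemma**
*Let $a\in\{0,1\}^q$ and $\bar s=(1+B(a))/2$. For all $x,v,s$,*

$$E_B(x,v,s)-E_B(a,\bar sa,\bar s)\ge|s-\bar s|-\Lambda\|x-a\|_1.$$

*Proof.* If $a_c=0$, then $|v_c|\le v_c^-+(x_c-v_c)^-+|x_c|$. If $a_c=1$, then

$$|v_c-s|\le(s-v_c)^-+(1-s-x_c+v_c)^-+|x_c-1|.$$

Thus $\|v-sa\|_1\le Z+\|x-a\|_1$. By symmetry, the same bound holds for $\|x-v-(1-s)a\|_1$. Also $\operatorname{dist}(s,[0,1])\le Z$.

Keep only the hinges of $Q$ that are positive at $a$, and replace each by its argument. By integrality, their total weight is at most $Q(a)$. Hence

$$Q(v,s)\ge sQ(a)-(q+1)Q(a)\|v-sa\|_1,$$

and likewise for $P$. It follows that

$$E_B(x,v,s)\ge P(a)-sB(a)+\Lambda Z-\Lambda\|x-a\|_1.$$

We have $E_B(a,\bar sa,\bar s)=P(a)-\bar sB(a)$ and $(\bar s-s)B(a)\ge|s-\bar s|-2Z$. Since $\Lambda\ge2$, the claim follows. □

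*Proof of Thm. 4.1.* Let $\Gamma$ be the least power of two that is at least $8(2\ell+1)^4$, and put $Y=1/(200\epsilon\Gamma^2)$. If $Y<\Gamma^{2^R-1}$, then $\epsilon^{1-\theta_R}\le200\Gamma^3$, and Prop. 4.3 proves the theorem.

Otherwise, let $X\ge1$ be the largest power of two with $(\Gamma X)^{2^R-1}\le Y$. Let $N=2^q$ be the largest power of two with $N\le XY/\tau$. Then $q\le2\ell$, $L\le\Gamma$, $N\ge XY$, and

$$N\ge\frac{Y^{\theta_R}}{4\Gamma\tau}.\tag{9}$$

Define $\omega_t=(\Gamma X)^{2^{L-t}-1}$ and $\nu_t=X\omega_t$. Then $\omega_L=1$ and $\omega_1\le Y$. For $t\ge2$ we have $\omega_{t-1}=\Gamma\nu_t\omega_t$ and $\nu_t^2\le X\omega_1\le N$.

Identify $[N]$ with $\{0,1\}^q$. For $t\ge2$, let $B_{t,l}(a)$ be $1$ if the $l$-th bit of $\phi_t(a)$ is $1$, and $-1$ otherwise. Represent it by Lemma 4.5 with $\nu=\nu_t$. A chain has variables $x_t,v_{t,l}\in\mathbb R^q$ and the objective

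$$E=\omega_1\|x_1-a_1\|_1+\sum_{t=2}^L\omega_t\sum_{l\le q}E_{B_{t,l}}(x_{t-1},v_{t,l},x_{t,l}).$$

The terms with factor $\omega_t$ depend only on $\phi_t$. A chain has $O(R\ell^2)$ variables, so we can take $J=\Omega(d/(R\ell^2))$.

Let $E^\circ$ be the value at the *intended point*, given by $x_t=a_t$ and $v_{t,l}=a_{t,l}\,a_{t-1}$. Let $\Lambda_t$ be the value of $\Lambda$ for $\nu=\nu_t$. Since $q\Lambda_t\omega_t\le\omega_{t-1}$, the bounds of Lemma 4.6 telescope to

$$E-E^\circ\ge\|x_L-a_L\|_1.\tag{10}$$

Put $K=(q+1)^2$. Replace each hinge $c\lambda^+$ of $E$ by two rows with residuals $-c\lambda$ and $c(K+\lambda)$. By Eq. (7) they cost at least $\tau cK+c\lambda^+$, with equality at the intended point. The intended point is therefore optimal, and Eq. (10) also bounds the excess regression cost of the chain from below.

We next bound $f^*$. At the intended point, the terms with index $t\ge2$ have value at most $4q^2(q+1)\nu_t\omega_t\le\omega_1$. Their weight is at most

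$$q\,\omega_t\left(4qN/\nu_t+8q\Lambda_t\right)\le4q^2N/X+8q\omega_1.$$

The first term has value $0$ and weight $2q\omega_1$. Adding each value to $\tau K$ times the weight gives

$$f^*\le JL\Gamma(\omega_1+\tau N/X)\le2J\Gamma^2Y=\frac{J}{100\epsilon}.$$

In an $\epsilon$-solution, the errors $\|x_L-a_L\|_1$ thus sum to at most $J/100$. Rounding $x_L$ recovers $a_L$ in at least $98\%$ of the chains. Lemma 4.2 and Eq. (9) give the stated bound. Multiplying all rows by $N$ makes the entries integer, and the claims on size and sparsity follow from Lemma 4.5. □

## 5 Practical applicability

Thm. 3.3 economizes on rows and passes, but its recovery step solves an LP for every input row. With a larger sample, dual values can be read off the residuals instead. One round of sampling [4, 10] gives a bound like the following one, with $\epsilon^{-2}$ in place of $\epsilon^{-1}$.

**5.1 Theorem**
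*Let the data be as in Sect. 2 and held in memory. An $\epsilon$-solution can be found with probability at least $\frac23$ in $\tilde O(\mathsf{nnz}(A)+m+d^{O(1)}/(\tau\epsilon))$ arithmetic operations.*

*Proof.* Lewis weights satisfy the admissibility condition with equality. Cohen and Peng [4] compute them within a constant factor, with high probability, in $\tilde O(\mathsf{nnz}(A)+m+d^{O(1)})$ operations. Rounding them to powers of two and scaling by a constant gives admissible weights with $W=O(d)$.

If $f^*>0$, then $f^*\ge\tau(dU)^{-d}$, by Cramer's rule for a basic optimum. Let $\mu$ be the largest power of two not exceeding $\kappa\tau(dU)^{-d}$, and set

$$\tilde\rho(t)=\frac1k\sum_{c=1}^k\rho(t-c\mu/k).$$

In each round we take $\eta=1$ and replace every sampled term $\rho(r_{i_j}/\pi_{i_j})$ of Eq. (4) by $\tilde\rho(r_{i_j}/\pi_{i_j})$. We compute an exact minimizer $\hat\beta$, taking $\hat\beta=0$ if the problem is unbounded. We let $y_i'$ be the left derivative of $\tilde\rho$ at $r_i(\hat\beta)/\pi_i$.

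Assume $f^*>0$. On $\mathcal G$ a minimizer exists. Optimality gives subgradients $\xi_j$ of $\tilde\rho$ at $r_{i_j}(\hat\beta)/\pi_{i_j}$ such that $F-2H_\xi$ is constant. They satisfy $H_\xi(\hat\beta)\le\mu$ and $|\xi_j-y'_{i_j}|\le1/k$. By Lemmas 2.2 and 3.1,

$$\hat G_{y'}(r^*)\le\Delta/2+\mu+W\|r^*\|_1/k.$$

The vector $y'$ is determined by the position of $\hat\beta$ relative to $mk$ fixed hyperplanes, so it takes $(2mk)^{O(d)}$ values. Each summand in the average $\hat G_{y'}(r^*)$ lies in $[0,W\|r^*\|_1]$. A Chernoff bound and a union bound give, with probability at least $1-1/k$,

$$G_{y'}(r^*)\le\tfrac32\hat G_{y'}(r^*)+O(d\kappa)f^*.$$

We always have $G_{y'}(r^*)\le\|r^*\|_1$. Lemma 3.1 therefore yields

$$\mathsf E\,G_{y'}(r^*)\le\tfrac34G_y(r^*)+O(d\kappa)f^*.$$

Take $k=\tilde O(d^2/(\tau\epsilon))$ large enough. After $O(\log(2/\epsilon))$ rounds, the expected gap is at most $\epsilon f^*/100$. One last round, with $\rho$ unchanged, gives an $\epsilon$-solution by the Markov argument in Thm. 3.3. If $f^*=0$, this last round is exact on $\mathcal G$ for any $y$.

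Outside the minimization, a round costs $\tilde O(\mathsf{nnz}(A)+m+dk)$ operations. The function minimized is convex and piecewise affine in $d$ variables, and its pieces have encoding length $\tilde O(d^{O(1)})$. The ellipsoid method minimizes such a function exactly with $\tilde O(d^{O(1)})$ value and subgradient evaluations [6]. Each evaluation costs $\tilde O(dk)$. □

Two gaps remain. For dense data and few passes, the memory bounds of Thms. 3.3 and 4.1 differ by about a factor $d$. For high-accuracy LP with memory polynomial in $d$, the number of passes lies between about $d^{1/3}$ (Cor. 4.4) and about $\sqrt d$ [12].
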